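# Rank dispersions as exact marginal likelihoods

Claude

*Autonomous unpublished manuscript*

## Summary

Wang (2009) derived a model selection criterion from an artificial likelihood built on the Wilcoxon dispersion, and asked whether this likelihood is related to any fully Bayesian semiparametric analysis and whether it yields valid inference. We show that it is exactly the marginal likelihood of a linear model with independent errors, a flat prior on the intercept and a proper nonparametric prior on the error density. This prior depends on the sample size. We characterize all rank scores with the same property: they include the normal and log-rank scores, but not the sign scores. Integrating out the scale gives a closed-form posterior that needs no density estimate.

We study this posterior for a fixed number of covariates with small leverages. Under finite Fisher information and a moment condition, the Wilcoxon 95% credible interval has limiting coverage of at least 94.06%. In the same limit, the normal-scores interval never undercovers and is never longer than the normal-theory interval. Finally, the log posterior density ratio between the mode and the true value obeys a sharp asymptotic chi-squared bound that is uniform over all error distributions.

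*Some key words:* Bayes factor; BIC; Credible interval; Lévy process; Moment problem; Normal scores; Rank regression; Wilcoxon inference.

## 1. Introduction

Rank regression is defined without a likelihood, so its Bayesian versions have used substitutes. Pettitt (1982) approximated the distribution of the ranks, and Hoff & Basu (2026) developed rank likelihoods for transformation models. Zhan & Hettmansperger (2007) used a pseudo-likelihood based on a rank statistic. Wang (2009) treated

$$\exp\{-W_n(\beta)/\tau\} \tag{1}$$

as a likelihood, where $W_n$ is the Wilcoxon dispersion of the residuals and $\tau$ is a functional of the unknown error density. That paper closes with two questions: does (1) correspond to a fully Bayesian semiparametric model, and does it lead to valid inference?

General theory regards (1) as a quasi-likelihood whose scale is tuned to obtain correct coverage (Chernozhukov & Hong, 2003; Bissiri et al., 2016; Martin & Syring, 2022). This supplies no probability model, and the tuning amounts to estimating $\tau$. Some other pseudo-likelihoods have been recovered as limits of nonparametric Bayesian analyses (Kalbfleisch, 1978; Schennach, 2005). Dirichlet mixture priors give efficient posteriors for smooth, symmetric, light-tailed errors (Chae et al., 2019; Lee et al., 2021), but these posteriors have no simple closed form and are not built on ranks.

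This paper answers both questions. Theorems 1 and 2 determine when an exponentiated rank dispersion is a marginal likelihood, at a fixed sample size and with no approximation. Theorem 3 finds the worst limiting coverage of the resulting credible intervals over regular error distributions. Theorem 4 drops every condition on the error distribution and bounds the posterior density ratio and a Bayes factor by a single rank statistic. The last two theorems assume a fixed number of covariates, small leverages and a smooth increasing score function.

## 2. Rank regression

Let $Y=\alpha 1_n+X\beta+\epsilon$, where the $n\times p$ matrix $X$ has centred columns and rank $p<n-1$. The errors are independent with common distribution function $F$. Take scores $a_1\le\cdots\le a_n$ that sum to zero and are not all zero. The dispersion of Jaeckel (1972) is

$$D(e)=\sum_{i=1}^n a_ie_{(i)},$$

where $e_{(1)}\le\cdots\le e_{(n)}$ are the ordered entries of $e$. It is convex, positively homogeneous and unchanged by adding a constant to every entry. A rank estimator $\hat\beta$ minimizes $D(Y-X\beta)$.

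Let $A_k$ be the sum of the $k$ largest scores, so that $A_0=A_n=0$ and $A_k>0$ otherwise. Summation by parts gives

$$D(e)=\sum_{k=1}^{n-1}A_{n-k}\{e_{(k+1)}-e_{(k)}\}=\int A_{N(x)}\,dx,\qquad N(x)=\#\{i:e_i>x\}. \tag{2}$$

The scores are said to be generated by $\varphi$ if they are the numbers $\varphi\{i/(n+1)\}$ minus their mean. The Wilcoxon, normal and log-rank scores are generated by $\sqrt{12}(u-1/2)$, $\Phi^{-1}(u)$ and $-1-\log(1-u)$. For the Wilcoxon scores, $D(Y-X\beta)=W_n(\beta)$.

Two functionals of $F$ will be needed. With $f$ the density of $F$, put

$$\tau^{-1}=-\int\varphi\{F(x)\}f'(x)\,dx,\qquad \delta=\int_0^1\varphi(u)F^{-1}(u)\,du.$$

Under regularity conditions, $\hat\beta$ has asymptotic covariance $\tau^2(X^{\rm T}X)^{-1}$ and $D(\epsilon)/n$ converges to $\delta$; see Hettmansperger & McKean (1998).

## 3. An exact Bayesian representation

### 3·1. *Characterization of the scores*

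Give the error density a prior $\Pi$ and the intercept a flat prior. The marginal likelihood of $\beta$ is then $m_\Pi(Y-X\beta)$, where

$$m_\Pi(e)=\int\!\!\int\prod_{i=1}^n f(e_i-\alpha)\,d\alpha\,\Pi(df).$$

One can always read $\exp(-D)$ as a joint density for dependent errors, in the manner of Fernández et al. (1995). The issue is whether it can arise from independent errors with an unknown density.

**THEOREM 1.** *Fix $n\ge2$. There is a probability measure $\Pi$ on densities for which $m_\Pi$ is almost everywhere proportional to $\exp(-D)$ if and only if, for some finite positive measure $\lambda$ on $[0,1]$,*

$$a_{i+1}-a_i=\int(1-w)^{i-1}w^{n-1-i}\,\lambda(dw)\qquad(i=1,\ldots,n-1). \tag{3}$$

*In that case $\Pi$ can be chosen so that, for every $e$,*

$$m_\Pi(e)=\frac{A_1\cdots A_{n-1}}{n!}\exp\{-D(e)\}. \tag{4}$$

The proofs of all numbered results are in the Appendix. The prior is obtained by taking the log density to be a Lévy process determined by $\lambda$ and reweighting its law.

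The Wilcoxon scores have constant differences $v=\sqrt{12}/(n+1)$, so (3) holds with a point mass at $w=1/2$. Let $B$ be a two-sided Brownian motion and put

$$f(x)=L^{-1}\exp\{v^{1/2}B(x)-nv|x|/2\},$$

where $L$ is the normalizing constant. Then $\Pi$ is the law of $f$ reweighted by $L^{n-1}$. This is a logistic Gaussian process prior of the kind introduced by Leonard (1978) and Lenk (1988). Rescaling $f$ by any fixed $\tau>0$ makes the marginal likelihood exactly proportional to (1).

If $\lambda$ charges $(0,1)$, every difference in (3) is positive. Otherwise only the first and last can be. Hence the sign scores, which give least absolute deviations regression, have no such representation when $n\ge4$. The next result covers the other standard scores.

**THEOREM 2.** *Suppose that $\varphi'(u)=\int e^{tu}\rho(dt)$ on $(0,1)$ for a nonzero positive measure $\rho$ on the line. Then the scores generated by $\varphi$ satisfy (3) for every $n\ge2$. The Wilcoxon, log-rank and normal score functions all have this form.*

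Several ingredients have precedents. The Gaussian identity behind the Wilcoxon case occurs in the replica theory of directed polymers (Parisi, 1990). The two-sided Lévy process in our construction is of the type used for max-stable processes by Engelke & Kabalchenko (2015). Liggett et al. (2007) connect exchangeable Gibbs measures with moment problems, and Berg (2005) treats infinitely divisible moment sequences. Our argument for the normal scores uses Pick functions, as Uchiyama (2012) did for the inverse of the gamma function.

### 3·2. *The posterior and the criterion*

The value of $\tau$ in (1) is unknown, and a Bayesian would give the scale a prior. Let the errors have density $s^{-1}f(\cdot/s)$, with $f$ drawn from $\Pi$. By (4), the marginal likelihood of $(\beta,s)$ is proportional to $s^{1-n}\exp\{-D(Y-X\beta)/s\}$. The prior $d\beta\,ds/s$ then gives

$$\pi(\beta\mid Y)\propto D(Y-X\beta)^{-(n-1)}. \tag{5}$$

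The mode of this posterior is the rank estimator.

That property forces the form (5). Let $m$ be symmetric and translation invariant. Suppose that, for every response and every single centred covariate $x$, each minimizer of $D(Y-x\beta)$ maximizes $m(Y-x\beta)$. Take distinct centred nondecreasing vectors $e$ and $\tilde e$ with $D(e)=D(\tilde e)$, and put $x=e-\tilde e$. Then

$$D(e-x\beta)\ge\sum_i a_i(e_i-x_i\beta)=D(e),$$

with equality at $\beta=0$ and $\beta=1$. Thus $m(e)=m(\tilde e)$, and $m$ is a function of $D$. Under the prior $d\alpha\,ds/s$ every marginal likelihood is homogeneous of degree $1-n$, which leaves only (5).

For a candidate model $\nu$ with $d_\nu$ covariates, design $X_\nu$ and rank estimator $\hat\beta_\nu$, the expansion (8) below suggests the criterion

$$\text{RBIC}(\nu)=2(n-1)\log D(Y-X_\nu\hat\beta_\nu)+d_\nu\log n. \tag{6}$$

We select its minimizer, breaking ties in favour of fewer covariates. No estimate of $\tau$ is required.

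## 4. Asymptotic properties

### 4·1. *Coverage of credible intervals*

We now let the data come from a fixed $\beta_0$ and a nonrandom $F$. The Appendix lists three assumptions:

- A1 says that $\varphi$ is smooth, strictly increasing and standardized.
- A2 says that $p$ is fixed and the largest leverage is $o\{(\log n)^{-2}\}$.
- A3 says that $F$ has finite Fisher information and satisfies a moment condition. A finite mean suffices for the Wilcoxon scores, and any moment of order above one suffices for the normal and log-rank scores.

The results below also apply to scores that violate (3), for which we regard (5) as a pseudo-posterior. Define

$$J(u)=\int_u^1\varphi(t)\,dt,\qquad \kappa=\Big[\int_0^1\{J(u)\varphi'(u)\}^{1/2}du\Big]^2. \tag{7}$$

**THEOREM 3.** *Suppose that Assumptions A1–A3 hold.*

*(a) The total variation distance between (5) and $N\{\hat\beta,\tau\delta(X^{\rm T}X)^{-1}\}$ tends to zero in probability, and*

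$$\int D(Y-X\beta)^{1-n}d\beta=D(Y-X\hat\beta)^{1-n}(2\pi\tau\delta)^{p/2}|X^{\rm T}X|^{-1/2}\{1+o_p(1)\}. \tag{8}$$

*The equal-tailed credible interval of level $2\Phi(z)-1$ for a coefficient has limiting coverage $2\Phi\{z(\delta/\tau)^{1/2}\}-1$.*

*(b) The infimum of $\delta/\tau$ over distributions satisfying A3 is $\kappa$. Moreover $\kappa\le1$, with equality if and only if $\varphi=\Phi^{-1}$. For the Wilcoxon scores, $\kappa=3\pi^2/32$.*

*(c) For the normal scores and errors with finite variance $\sigma^2$,*

$$\tau^2\le\tau\delta\le\sigma^2,$$

*and the second inequality is strict unless $F$ is normal.*

The worst limiting coverage of the Wilcoxon 95% interval is therefore 0.9406. Among the scores in A1, only the normal scores make (5) free of undercoverage at every regular $F$. Their posterior variance lies between the true sampling variance and the normal-theory posterior variance. The outer inequality $\tau\le\sigma$ is due to Chernoff & Savage (1958), and our proof of (b) and (c) extends the argument of Gastwirth & Wolff (1968).

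### 4·2. *A bound for all error distributions*

The classical test based on the drop in dispersion needs a regular density and an estimate of $\tau$ (McKean & Hettmansperger, 1976). Its counterpart from (5) needs neither. For nonconstant $e$ define

$$T(e)=2(n-1)\log\frac{D(e)}{\min_bD(e-Xb)},$$

and put $T(e)=0$ for constant $e$. Then $T(Y-X\beta)=2\log\{\pi(\hat\beta\mid Y)/\pi(\beta\mid Y)\}$.

We also consider the Bayes factor $\text{BF}(e)$, at $Y-X\beta_0=e$, against the hypothesis $\beta=\beta_0$. It uses the marginal likelihood of $(\beta,s)$ from §3·2 and the prior $ds/s$. Under the alternative, $\beta$ given $s$ has the prior $N\{\beta_0,ns^2(X^{\rm T}X)^{-1}\}$.

Write $\epsilon_i=F^{-1}(U_i)$, where the $U_i$ are independent uniform variables with ranks $R_i$. Whatever $F$ is, $\epsilon$ lies in the cone

$$\mathcal E=\{e:\ e_i\le e_j\text{ whenever }U_i<U_j\}.$$

Let $Z=X(X^{\rm T}X)^{-1/2}$ have rows $Z_i^{\rm T}$, and put $S=\sum_i a_{R_i}Z_i$. The statistic $S$ does not involve $F$, and under A1 and A2 it converges in distribution to $N(0,I_p)$.

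**THEOREM 4.** *Suppose that Assumptions A1 and A2 hold. With suprema taken over all nonconstant $e\in\mathcal E$,*

$$\sup_eT(e)=\|S\|^2/\kappa+o_p(1), \tag{9}$$

$$\sup_e\,2\log\text{BF}(e)\le\|S\|^2/\kappa-p\log(\kappa n)+o_p(1). \tag{10}$$

*Furthermore, for every $c>0$,*

$$\lim_{n\to\infty}\sup_F\ \mathrm{pr}_F\{T(\epsilon)>c\}=\mathrm{pr}(\chi^2_p>\kappa c), \tag{11}$$

*where $F$ ranges over all distributions on the line.*

Consider the highest posterior density region $\{\beta:T(Y-X\beta)\le c\}$, where $c$ is the $1-\gamma$ quantile of $\chi^2_p$. Under A3 its posterior probability tends to $1-\gamma$. For the normal scores, (11) says that its smallest coverage over all error distributions also tends to $1-\gamma$. The errors may be discrete, have no moments, or change with $n$. By (9), the guarantee survives even if an adversary applies a nondecreasing transformation to the errors after seeing the data.

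The idea of the proof is that perturbing $\beta$ reverses the order of many neighbouring residuals, and each reversal adds to the dispersion. Wide spacings prevent reversals, but by (2) they make $D$ large. Balancing the two effects gives the constant $\kappa$.

**COROLLARY 1.** *Suppose that A1 and A2 hold for the full design, that $X^{\rm T}X/n$ has a positive definite limit, and that the candidates include the true model $\nu_0$.*

*(a) The probability that (6) selects a model strictly containing $\nu_0$ tends to zero uniformly over all $F$.*

*(b) For the Wilcoxon, normal and log-rank scores, (6) selects $\nu_0$ with probability tending to one whenever $E|\epsilon_1|^q<\infty$ for some $q>2/3$.*

The consistency theorem of Wang (2009) assumes a density with finite Fisher information. Corollary 1 needs no density, and it covers Cauchy errors.

## 5. Examples

For the Wilcoxon scores, $\tau^{-1}=\sqrt{12}\int f^2$ and $\delta=(\sqrt3/2)E|\epsilon_1-\epsilon_2|$. Table 1 is computed from these formulae. The lower bound $3\pi^2/32$ for $\delta/\tau$ is approached by smoothing the density $(\cos x)/2$ on $(-\pi/2,\pi/2)$.

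Table 1: Limiting behaviour of the Wilcoxon posterior. Variances are relative to least squares, and coverage is that of the 95% credible interval.

| Error distribution | $\delta/\tau$ | Sampling variance | Posterior variance | Coverage |
|---|---|---|---|---|
| Normal | $3/\pi$ | 1.047 | 1.000 | 0.945 |
| Logistic | $1$ | 0.912 | 0.912 | 0.950 |
| Double exponential | $9/8$ | 0.667 | 0.750 | 0.962 |
| $t_3$ | $45/(4\pi^2)$ | 0.526 | 0.600 | 0.964 |

The normal-theory likelihood ratio statistic lacks the uniform validity of the normal-scores statistic. Take one binary covariate that, before centring, equals one for 5% of the cases, and let the errors be Bernoulli with mean $1/n$. With limiting probability $e^{-1}/20\approx0.018$, exactly one error is nonzero and it falls in the smaller group. The normal-theory statistic then tends to 19, whereas $\mathrm{pr}(\chi^2_1>18)<10^{-4}$.

## 6. Discussion

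The prior in Theorem 1 changes with $n$. In the Wilcoxon case the variance parameter of the Brownian motion is of order $1/n$, so the prior remains influential in large samples. This explains how an exact posterior can be centred at the rank estimator even when that estimator is inefficient.

The posterior (5) learns its scale from $D$, which gross outliers inflate. They widen the credible intervals, although they cannot violate Theorem 4. For scores satisfying (3) with $\kappa<1$, the scale prior $s^{(1-\kappa)(n-1)}ds/s$ gives the exact posterior $D(Y-X\beta)^{-\kappa(n-1)}$. This replaces $T$ by $\kappa T$ and so restores the nominal level in (11).

Theorem 4 concerns posterior density ratios and Bayes factors. We have not shown that regions of prescribed posterior probability are valid uniformly over all $F$, and we have not treated a growing number of covariates.

## Appendix

### *Assumptions and proofs*

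*Assumption A1.* The scores are generated by a continuously differentiable $\varphi$ on $(0,1)$ with $\varphi'>0$, $\int\varphi=0$ and $\int\varphi^2=1$.

*Assumption A2.* The dimension $p$ is fixed and $\max_i\|Z_i\|\log n\to0$.

*Assumption A3.* The distribution $F$ has an absolutely continuous density with $\int (f')^2/f<\infty$. For some $q\in[1,2]$, $E|\epsilon_1|^q<\infty$ and $\varphi\in L_{q/(q-1)}(0,1)$.

*Proof of Theorem 1.* Write $\Delta^2c_k=c_{k+2}-2c_{k+1}+c_k$. Since $\Delta^2(-A_k)=a_{n-k}-a_{n-k-1}$, condition (3) reads

$$\Delta^2(-A_k)=\int w^k(1-w)^{n-2-k}\lambda(dw)\qquad(k=0,\ldots,n-2). \tag{A1}$$

Let $\mathcal C_n$ be the cone of vectors with entries $c_k=\int w^k(1-w)^{n-k}\lambda(dw)$, $0\le k\le n$, as $\lambda$ ranges over finite positive measures on $[0,1]$. The total mass of $\lambda$ is $\sum_k\binom nkc_k$, so $\mathcal C_n$ is closed by weak compactness. By Carathéodory's theorem, $\lambda$ can always be taken to have finite support.

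*Step 1: necessity.* Suppose that $m_\Pi$ is proportional to $\exp(-D)$. For $t,\eta>0$, integrate $m_\Pi$ over $(t,t+\eta)^k\times(0,\eta)^{n-k}$. The result is

$$\int\!\!\int P_t^{\,k}P_0^{\,n-k}\,d\alpha\,\Pi(df),\qquad P_t=\int_t^{t+\eta}f(x-\alpha)\,dx.$$

As a vector indexed by $k$, this belongs to $\mathcal C_n$; take $w=P_t/(P_t+P_0)$. Dividing by $\eta^n$ and letting $\eta\to0$ shows that $\{\exp(-tA_k)\}_k\in\mathcal C_n$. Now

$$\Delta^2\{w^k(1-w)^{n-k}\}=(2w-1)^2w^k(1-w)^{n-2-k},$$

so $\{t^{-1}\Delta^2\exp(-tA_k)\}_k\in\mathcal C_{n-2}$. Letting $t\to0$ gives (A1).

*Step 2: an unnormalized representation.* Assume (A1), with $\lambda$ finitely supported. We construct a $\sigma$-finite measure $P$ on nonnegative functions $u$ such that, for all $e$ and $t$,

$$\int\prod_iu(e_i)\,dP=\exp\{-D(e)\},\qquad \int\Psi\{u(\cdot+t)\}\,dP=\int\Psi(u)\,dP. \tag{A2}$$

Here $\Psi$ is any nonnegative measurable functional with $\Psi(cu)=c^n\Psi(u)$ for $c>0$.

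A sequence that vanishes at $0$ and $n$ is determined by its second differences, so $D$ is additive in $\lambda$. If $u_1$ and $u_2$ satisfy (A2) for two dispersions, then $u_1u_2$ under the product measure satisfies (A2) for their sum, by Fubini's theorem. We may therefore treat the atoms in $(0,1)$, at $0$ and at $1$ separately.

Suppose first that $\lambda$ is carried by $(0,1)$. For each atom $w_j\ne1/2$ put

$$z_j=\frac{w_j}{1-w_j},\qquad c_j=\frac{\lambda\{w_j\}(1-w_j)^{n-2}}{(z_j-1)^2}.$$

Put $v=2^{2-n}\lambda\{1/2\}$ and

$$K(\theta)=\mu\theta+v\theta^2/2+\sum_jc_j(z_j^\theta-1),$$

with $\mu$ chosen so that $K(n)=0$. Then $\Delta^2K(k)$ equals the right side of (A1), and hence $K(k)=-A_k$ for $k=0,\ldots,n$.

Both $K(\theta)$ and $K(\theta+n)$ are cumulant functions of Lévy processes. Let $\xi$ be a process on the line with $\xi(0)=0$ and independent increments. Let its cumulant function per unit length be $K(\theta)$ on $(0,\infty)$ and $K(\theta+n)$ on $(-\infty,0)$. Almost surely,

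$$\sum_i\xi(e_i)=\int_0^\infty N(x)\,d\xi(x)+\int_{-\infty}^0\{N(x)-n\}\,d\xi(x).$$

By (2), $u=\exp(\xi)$ therefore satisfies

$$E\prod_iu(e_i)=\exp\Big[\int K\{N(x)\}\,dx\Big]=\exp\{-D(e)\}.$$

For $t>0$, homogeneity gives

$$E\Psi\{u(\cdot+t)\}=E\big[e^{n\xi(t)}\Psi\{e^{\xi(\cdot+t)-\xi(t)}\}\big].$$

The factor $e^{n\xi(t)}$ has mean one and changes the cumulant function on $(0,t)$ to $K(\theta+n)$. Under the tilted law, $\xi(\cdot+t)-\xi(t)$ thus has the original law of $\xi$. This proves the second identity in (A2) for $t>0$. Applying it to a shifted functional gives the case $t<0$.

An atom of mass $c$ at $0$ corresponds to $D(e)=c\{e_{(n)}-\bar e\}$, where $\bar e$ is the mean of the entries. Take $u_r(x)=e^{cx/n}1(x<r)$, and give $r$ the measure $ce^{-cr}dr$ on the whole line. The first identity in (A2) follows by integration, and the second from $u_r(\cdot+t)=e^{ct/n}u_{r-t}$. An atom at $1$ is handled by reflection.

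*Step 3: normalization.* Put $L=\int u(x)\,dx$. For every $x$, (A2) and integration over the spacings in (2) give

$$\int u(x)L^{n-1}dP=\int\exp\{-D(x,e_2,\ldots,e_n)\}\,de_2\cdots de_n=\frac{n!}{A_1\cdots A_{n-1}}.$$

Call this constant $C_n$. It follows that $L<\infty$ almost everywhere on $\{u(x)>0\}$. Also $L>0$ there, because the set on which $u$ is positive is open.

Let $\Pi$ be the law of $u/L$ under the probability measure $C_n^{-1}u(0)L^{n-1}dP$. The functional $L^{-1}u(0)\prod_iu(e_i-\alpha)$, taken as zero unless $0<L<\infty$, is homogeneous of degree $n$. Shifting by $\alpha$ in (A2) gives

$$C_nm_\Pi(e)=\int\!\!\int\frac{u(0)}{L}\prod_iu(e_i-\alpha)\,dP\,d\alpha=\int\!\!\int\frac{u(\alpha)}L\prod_iu(e_i)\,dP\,d\alpha=\exp\{-D(e)\}.\qquad\square$$

*Proof of Theorem 2.* Integrating $\varphi'$ over $[i/(n+1),(i+1)/(n+1)]$ expresses $a_{i+1}-a_i$ as a positive mixture of the sequences $z^{i-1}$, where $z=e^{t/(n+1)}$. The substitution $z=(1-w)/w$ gives (3). For the Wilcoxon scores $\rho$ is a point mass at zero. For the log-rank scores, $(1-u)^{-1}=\int_0^\infty e^{tu}e^{-t}dt$.

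For the normal scores, we first show that $Q=\Phi^{-1}$ continues analytically along every path in the simply connected domain

$$\Omega=\mathbb C\setminus\{(-\infty,0]\cup[1,\infty)\}.$$

The function $\Phi$ is entire and $\Phi'$ has no zeros. Continuation can therefore fail only if there is a continuous path $z\to\infty$ along which $\Phi(z)$ converges to a point of $\Omega$.

Since $|\Phi(z)|\to\infty$ along the imaginary axis, such a path eventually stays on one side of that axis. By symmetry we may take $\mathrm{Re}\,z>0$. In that half-plane, uniformly as $z\to\infty$,

$$1-\Phi(z)=(2\pi)^{-1/2}\exp\{-z^2/2-\log z+o(1)\};$$

see Abramowitz & Stegun (1964, formula 7.1.23). The left side converges to a nonzero limit, so its continuous logarithm along the path converges. This is impossible, because $|z^2/2+\log z|\to\infty$.

By the monodromy theorem, $Q$ is analytic on $\Omega$ and $\Phi\{Q(u)\}=u$ there. Thus $Q(u)$ is never real when $\mathrm{Im}\,u>0$. Since $Q'>0$ on $(0,1)$, $Q$ maps the upper half-plane into itself. The Nevanlinna representation of such a function that is analytic and real on $(0,1)$ (Donoghue, 1974, Ch. II) gives

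$$Q'(u)=b+\int_{\mathbb R\setminus(0,1)}(x-u)^{-2}\mu(dx)\qquad(0<u<1),$$

with $b\ge0$ and $\mu$ a positive measure. Finally, $(x-u)^{-2}=\int_0^\infty te^{-t|x-u|}dt$, and $|x-u|$ is affine in $u$ on $(0,1)$ for each such $x$. $\square$

The remaining proofs use a standard consequence of convexity.

**LEMMA A1.** *Let $H_n$ be finite random convex functions on $\mathbb R^p$ with $H_n(0)=0$. Suppose that $S=O_p(1)$, $c>0$ and*

$$H_n(h)=-h^{\rm T}S+c\|h\|^2/2+o_p(1)$$

*for each $h$. Then the expansion is uniform on compact sets. For large $M$, with probability arbitrarily close to one in the limit, $H_n(h)\ge\|h\|$ for all $\|h\|\ge M$. Consequently $H_n(h)\ge\|h\|-O_p(1)$ uniformly in $h$, every minimizer is $S/c+o_p(1)$, and $\inf H_n=-\|S\|^2/(2c)+o_p(1)$.*

*Proof.* Uniformity is the convexity lemma of Pollard (1991), applied to $H_n(h)+h^{\rm T}S$. It gives $H_n\ge M$ on the sphere of radius $M$ with the stated probability. Convexity extends this bound along rays, and the other claims follow. $\square$

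*Proof of Theorem 3.* (a) Put $H(h)=D(\epsilon-Zh)-D(\epsilon)$. The central limit theorem for linear rank statistics gives $S\to N(0,I_p)$ in distribution (Hájek & Šidák, 1967, Ch. V).

Fix $h$, write $t=Zh$, and let $R_i(b)$ be the rank of $\epsilon_i-bt_i$. Jurečková (1969) proved that

$$\sup_{0\le b\le1}\Big|\sum_it_i\{a_{R_i(b)}-a_{R_i(0)}\}+b\|t\|^2/\tau\Big|=o_p(1)$$

when $\varphi$ is nondecreasing and square integrable, $F$ has finite Fisher information, $\sum t_i=0$, $\|t\|$ is bounded and $\max|t_i|\to0$. Integrating over $b$ gives

$$H(h)=-h^{\rm T}S+\|h\|^2/(2\tau)+o_p(1). \tag{A3}$$

The step functions $u\mapsto a_{\lceil nu\rceil}$ converge to $\varphi$ in $L_{q/(q-1)}$, and the empirical quantile function converges to $F^{-1}$ in $L_q$. Hölder's inequality gives $D(\epsilon)/n\to\delta$ in probability.

The posterior density of $h=(X^{\rm T}X)^{1/2}(\beta-\beta_0)$ is proportional to $\{1+H(h)/D(\epsilon)\}^{1-n}$. By Lemma A1, this function differs from

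$$\exp[\{h^{\rm T}S-\|h\|^2/(2\tau)\}/\delta]$$

by $o_p(1)$, uniformly on compact sets. When $H(h)\ge\|h\|$, $D(\epsilon)\le2n\delta$ and $n\ge2p+2$, it is at most the integrable function $[1+\|h\|/\{4(p+1)\delta\}]^{-p-1}$. The difference therefore tends to zero in $L_1$, in probability.

The posterior of $h$ thus merges with $N(\tau S,\tau\delta I_p)$, and its mode is $\tau S+o_p(1)$. All assertions in (a) follow, and so does

$$T(\epsilon)=(\tau/\delta)\|S\|^2+o_p(1). \tag{A4}$$

(b) Put $r=f\circ F^{-1}$. This function is absolutely continuous and vanishes at $0$ and $1$, and $\int (r')^2$ is the Fisher information. Hence $r(u)=o(u^{1/2})$ at zero. Monotonicity and square integrability give $\varphi(u)=o(u^{-1/2})$, and the same estimates hold at one. Integration by parts, followed for $\delta$ by the substitution $u=F(x)$ on $\{f>0\}$, gives

$$\tau^{-1}=\int_0^1\varphi'r\,du,\qquad \delta=\int J\{F(x)\}\,dx\ge\int_0^1\frac Jr\,du.$$

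The Cauchy–Schwarz inequality yields $\delta/\tau\ge\kappa$.

The same integration by parts shows that $g=J\varphi'$ has integral $\int\varphi^2=1$. To prove sharpness, take a smooth positive function $\omega$ on $[0,1]$ and define $F$ by $(F^{-1})'=1/(J\omega)$. Then $r=J\omega$ vanishes at both ends and has a square integrable derivative. Concavity gives $J(u)\ge c\min(u,1-u)$ for some $c>0$, so $F$ has all moments. Thus A3 holds with $q=2$, and

$$\delta/\tau=\int_0^1\omega^{-1}du\int_0^1g\omega\,du.$$

Let $\omega$ approximate $g^{-1/2}$ truncated to $[1/M,M]$, and let $M\to\infty$. By dominated convergence the product tends to $(\int g^{1/2})^2=\kappa$.

Since $\int g=1$, we have $\kappa\le1$, with equality exactly when $g\equiv1$. In that case $\varphi\varphi'=-J'/J$, so $1/\varphi'=J=c\exp(-\varphi^2/2)$. Because $J$ vanishes at both ends, $\varphi$ maps onto the whole line, and therefore $\varphi=\Phi^{-1}$. Conversely, the normal scores have $g\equiv1$. For the Wilcoxon scores $g(u)=6u(1-u)$, which gives $\kappa=6(\pi/8)^2$.

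(c) Part (b) gives $\tau\le\delta$. The Cauchy–Schwarz inequality gives $\delta\le\sigma$, with equality only if $F^{-1}$ is an affine function of $\Phi^{-1}$. $\square$

The next lemma counts the reversals used in the proof of Theorem 4.

**LEMMA A2.** *Assume A2. Fix $h$, $\theta>0$ and an interval $I\subset(0,1)$, and put $t=Zh$. Let $\mathcal P$ be the set of pairs $(i,j)$ with $U_i,U_j\in I$ and $0<U_j-U_i\le\theta(t_j-t_i)$. Let $C(x)$ count those pairs with $U_i\le x<U_j$. Then*

$$n^{-1}\sum_{\mathcal P}(t_j-t_i)=\theta|I|\|h\|^2+o_p(1),\qquad n^{-1}\max_xC(x)\le\theta^2\|h\|^2/2+o_p(1).$$

*Proof.* Put $w_{ij}=(t_j-t_i)_+$ and $\zeta=\max|t_i|$. Then $\sum_{i,j}w_{ij}^2=n\|h\|^2$ and $\zeta\log n\to0$.

A pair belongs to $\mathcal P$ with probability $\theta w_{ij}\{|I|+O(\zeta)\}$, which gives the limiting mean of the first sum. Pairs with no common index are independent. For two pairs with one common index, condition on the common variable. The variance of the sum is then at most

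$$\theta\sum_{i,j}w_{ij}^3+\theta^2\sum_i\Big\{\sum_j(t_j-t_i)^2\Big\}^2=O(n+n^2\zeta^2)=o(n^2).$$

This proves the first claim.

For the second, fix $\eta>0$. By Chernoff's bound there is a constant $c_\eta$ with the following property. A sum $W$ of independent variables in $[0,b]$ exceeds $(1+\eta)EW+c_\eta b\log n$ with probability at most $n^{-5}$.

With probability tending to one, all gaps between the $U_i$ exceed $n^{-3}$. It therefore suffices to bound $C(x)$ on a grid of mesh $n^{-3}$. Given $U_i$, the number of $j$ with $U_i\le x<U_j\le U_i+\theta w_{ij}$ is a sum of independent indicators, with mean at most

$$M_i(x)=1(U_i\le x)\sum_j(U_i-x+\theta w_{ij})_+.$$

This number is zero unless $x-2\theta\zeta\le U_i\le x$. A union bound over $i$ and the grid shows that, with probability tending to one,

$$C(x)\le(1+\eta)\sum_iM_i(x)+c_\eta(\log n)\,\#\{i:x-2\theta\zeta\le U_i\le x\}$$

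at every grid point.

The $M_i(x)$ are independent and lie in $[0,2n\theta\zeta]$. Their means sum to at most $\theta^2\sum w_{ij}^2/2=n\theta^2\|h\|^2/2$. Applying the same bound to both terms gives, with probability tending to one,

$$\max_xC(x)\le(1+\eta)^2n\theta^2\|h\|^2/2+O\{n\zeta\log n+(\log n)^2\}.$$

The remainder is $o(n)$, and $\eta$ is arbitrary. $\square$

*Proof of Theorem 4.* Define

$$G(h)=\inf\{D(e-Zh)-n:\ e\in\mathcal E,\ D(e)=n\}.$$

On $\mathcal E$ the function $D(e)=\sum a_{R_i}e_i$ is linear, so the infimum is over a convex set. Hence $G$ is convex, with $G(0)=0$ and $G(h)\ge-h^{\rm T}S$. We show that, for each $h$,

$$G(h)=-h^{\rm T}S+\kappa\|h\|^2/2+o_p(1). \tag{A5}$$

*Step 1: upper bound.* Take any $F$ satisfying A3, and put $\epsilon_i=F^{-1}(U_i)$ and $e=n\epsilon/D(\epsilon)$. By homogeneity and the uniform version of (A3),

$$G(h)\le-h^{\rm T}S+\delta\|h\|^2/(2\tau)+o_p(1).$$

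By Theorem 3(b), $\delta/\tau$ can be made arbitrarily close to $\kappa$.

*Step 2: lower bound.* Take disjoint closed intervals $I_1,\ldots,I_m$ in $(0,1)$, and constants $0<b_l<\min_{I_l}\varphi'$ and $0<c_l<\min_{I_l}J$. They can be chosen so that

$$\rho=\sum_l|I_l|(b_lc_l)^{1/2}$$

is arbitrarily close to $\kappa^{1/2}$. Call $\{i:U_i\in I_l\}$ the $l$th group; its ranks are consecutive.

The Glivenko–Cantelli theorem and the $L_1$ convergence of the score functions give two facts, with probability tending to one. First, consecutive scores in group $l$ differ by at least $b_l/n$. Secondly, each spacing within group $l$ has weight at least $nc_l$ in (2). We work on this event.

Let $e\in\mathcal E$ satisfy $D(e)=n$, and let $\ell_l$ be the range of its entries in group $l$. The second fact gives

$$\sum_lc_l\ell_l\le1. \tag{A6}$$

Put $t=Zh$ and $y=e-t$. The value $D(y)$ is the maximum of $\sum a_{\varpi(i)}y_i$ over permutations $\varpi$. Start from $\varpi(i)=R_i$, and sort each group according to $y$ by adjacent transpositions. Every pair in a group with $U_i<U_j$ and $y_i>y_j$ is transposed exactly once. By the first fact, that transposition raises the sum by at least $b_l(y_i-y_j)/n$.

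Let $\mathcal P_l$ and $C_l$ be as in Lemma A2, with $I=I_l$ and $\theta=\theta_l=\rho(c_l/b_l)^{1/2}$. Keeping only the pairs in $\mathcal P_l$, and using $(y_i-y_j)_+\ge y_i-y_j$, we obtain

$$D(e-t)-n+h^{\rm T}S\ \ge\ \sum_l\frac{b_l}n\sum_{\mathcal P_l}\{(t_j-t_i)-(e_j-e_i)\}.$$

Writing each $e_j-e_i$ as a sum of consecutive spacings shows that

$$\sum_{\mathcal P_l}(e_j-e_i)\le\ell_l\max_xC_l(x).$$

The sets $\mathcal P_l$ do not depend on $e$, and $\ell_l\le1/c_l$. Lemma A2 and (A6) therefore give, uniformly in $e$,

$$\begin{aligned}D(e-t)-n+h^{\rm T}S&\ge\|h\|^2\sum_lb_l\big(\theta_l|I_l|-\theta_l^2\ell_l/2\big)-o_p(1)\\&=\rho^2\|h\|^2\Big(1-\frac12\sum_lc_l\ell_l\Big)-o_p(1)\\&\ge\rho^2\|h\|^2/2-o_p(1).\end{aligned}$$

Letting $\rho^2$ approach $\kappa$ completes the proof of (A5).

*Step 3: conclusions.* By homogeneity,

$$\sup_eT(e)=-2(n-1)\log(1+n^{-1}\inf G).$$

Lemma A1 and (A5) give (9), and hence the upper bound in (11). The lower bound in (11) follows from (A4) and Theorem 3(b).

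For (10), put $V=D(e)/(ns)$. Under the posterior of $s$ given $\beta=\beta_0$, the variable $nV$ is gamma with shape $n-1$ and unit scale, whatever $e$ is. Taking expectations over this law,

$$\text{BF}(e)=(2\pi n)^{-p/2}E\int\exp\{D(e/s)-D(e/s-Zh)-\|h\|^2/(2n)\}\,dh.$$

The vector $e/(sV)$ lies in $\mathcal E$ and has dispersion $n$, so $D(e/s-Zh)-D(e/s)\ge VG(h/V)$. Consequently

$$\sup_e\text{BF}(e)\le(2\pi n)^{-p/2}E\Big[V^p\int\exp\{-VG(h)\}\,dh\Big].$$

By Lemma A1, $G(h)\ge\|h\|-K_n$ with $K_n=O_p(1)$. The term in square brackets is thus at most a constant times $\exp(K_nV)$. Uniformly for $V\in[1/2,2]$, it equals

$$(2\pi V/\kappa)^{p/2}\exp\{V\|S\|^2/(2\kappa)\}+o_p(1).$$

Finally, $V\to1$ in probability and $E\exp(cV)\to e^c$ for every $c$. The expectation is therefore $(2\pi/\kappa)^{p/2}\exp\{\|S\|^2/(2\kappa)\}+o_p(1)$, which proves (10). $\square$

*Proof of Corollary 1.* If $D(\epsilon)=0$, the tie rule selects $\nu_0$, so assume $D(\epsilon)>0$. For $\nu$ strictly containing $\nu_0$,

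$$\text{RBIC}(\nu_0)-\text{RBIC}(\nu)\le T(\epsilon)-\log n.$$

Part (a) now follows from (9).

Suppose that $\nu$ omits a covariate of $\nu_0$. Its residual vector is then $\epsilon-Zh$, up to a constant, with $\|h\|\ge cn^{1/2}$ for some fixed $c>0$. Homogeneity and Lemma A1 give

$$\frac{D(\epsilon-Zh)}{D(\epsilon)}\ge1+\frac{G\{nh/D(\epsilon)\}}n\ge1+\frac{cn^{3/2}/D(\epsilon)-O_p(1)}n.$$

We may assume $q\le1$. The three score functions have $\max|a_i|=O(\log n)$, so

$$D(\epsilon)\le\max_i|a_i|\Big(\sum_i|\epsilon_i|^q\Big)^{1/q}=O_p(n^{1/q}\log n)=o_p(n^{3/2}/\log n).$$

Hence $\{\text{RBIC}(\nu)-\text{RBIC}(\nu_0)\}/\log n\to\infty$ in probability. There are finitely many candidates, and (b) follows. $\square$
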